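\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{nosep,label=(\roman*)}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\tp}{^{\intercal}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\re}{Re}

\begin{document}

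\title{\textsc{Projecting onto coupled rectangular hyperbolic paraboloids: the exact dimension threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bauschke, Lal and Wang determined the projection onto the set $\scal{x}{y}=\alpha\gamma$ in a Hilbert space. We treat any finite system of such equations with shared vectors, indexed by the edges of a connected graph on $N$ vertices. A formula extending theirs holds at every point if and only if the dimension is at least $N-1$ for a bipartite graph, and at least $N$ otherwise. For the matrix equation $X^*Y=\alpha\Gamma$ with $\Gamma\in\RR^{m\times n}$, we list all nearest points and decide when there is only one, in every dimension $\geq m+n-1$. This threshold is also computational: the distance can be approximated in polynomial time in dimension $m+n-1$, and doing so is strongly NP-hard in dimension $m+n-2$.
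\end{abstract}

\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 41A50, 90C26; Secondary 47A68, 68Q17, 90C22.

\noindent{\bfseries Keywords:}
bilinear constraints, matrix product, nonconvex projection, NP-hardness, rectangular hyperbolic paraboloid, spectral factorization.

\section{Introduction}

Our standing hypotheses are that
\[
\boxed{\ \text{$\cH\neq\{0\}$ is a real Hilbert space,}\quad \alpha\in\RR\smallsetminus\{0\},\quad\beta>0,\ }
\]
and that $G$ is a connected simple graph with vertices $1,\dots,N$, where $N\geq2$, and edge set $E$. For $W=(w_1,\dots,w_N)\in\cH^N$ and $\Gamma\in\RR^E$, put
\[
\|(W,\Gamma)\|^2:=\sum_i\|w_i\|^2+\beta^2\sum_{ij\in E}\Gamma_{ij}^2 .
\]
We study nearest points, in this norm, of
\[
\boxed{\ C:=\big\{(W,\Gamma)\in\cH^N\times\RR^E\ \big|\ \scal{w_i}{w_j}=\alpha\Gamma_{ij}\text{ for all }ij\in E\big\}.\ }
\]
If $G$ is a single edge, then $C$ is a rectangular hyperbolic paraboloid. If $G$ is the complete bipartite graph $K_{m,n}$, then $C$ is the graph of matrix multiplication. It describes a layer of $m$ linear neurons acting on $n$ inputs.

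For a single edge, Elser \cite{elser21} gave the projection at generic points, and Bauschke, Lal and Wang \cite[Theorems~3.1 and~4.1]{blw} proved a formula valid at all points. The later papers \cite{cubics,parabola} give closed forms in cubic cases and for parabolas. They too concern one quadratic equation, for which a general finite-dimensional theory is available \cite{more}. Projection methods for neural networks therefore split a layer into scalar products and duplicate the shared vectors \cite{elser21,pjax}. For a prescribed matrix product, Elser \cite{elser16} gave exact projections for symmetric and for mutually orthogonal factors, and an iterative approximation when the product is invertible. General exactness theorems for quadratic matrix programs \cite{beck,wk} ask that the dimension be at least the number of constraints, which for a layer is $mn$; see \cite{bdt} for a refinement in a special class.

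Our aim is to extend the theorem of \cite{blw} to every $G$, and to find exactly where the extension stops. The critical dimension is
\[
\rho(G):=\begin{cases}N-1,&\text{if $G$ is bipartite;}\\ N,&\text{otherwise.}\end{cases}
\]
For a single edge $\rho(G)=1$, which is why no condition on the dimension appears in \cite{blw}. That $N$ dimensions permit a convex reformulation through Gram matrices is a familiar idea; compare \cite{bjl}. To save the last dimension in the bipartite case we use spectral factorization.

Section~\ref{sec:aux} constructs the multiplier and carries out this dimension reduction. Section~\ref{sec:main} proves the projection formula and the sharpness of $\rho(G)$ (Theorem~\ref{t:main}), and resolves the set-valued cases for $K_{m,n}$ (Theorem~\ref{t:matrix}). Section~\ref{sec:hard} shows that for $K_{m,n}$ the problem becomes NP-hard one dimension below the threshold (Theorem~\ref{t:complexity}). Two consequences are recorded in Section~\ref{sec:further}.

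We write $\dist_C(z)$ for the distance from $z$ to $C$, and $\Proj_C(z)$ for the set of nearest points. A tuple $W\in\cH^N$ is identified with the operator $\RR^N\to\cH$ whose columns are the $w_i$, so that $W^*W$ is its Gram matrix. Tuples and matrices carry the Hilbert--Schmidt inner product and norm, and $\|\cdot\|_2$ is the spectral norm. For a symmetric matrix $\Theta$, we put $\Theta_E:=(\Theta_{ij})_{ij\in E}$ and denote the Moore--Penrose inverse by $\Theta^\dagger$.

\section{Auxiliary results}\label{sec:aux}

Fix $z_0=(W_0,\Gamma_0)\in\cH^N\times\RR^E$, and set $f(W,\Gamma):=\|(W,\Gamma)-z_0\|^2$. For $\Lambda\in\RR^E$, let $M_\Lambda$ be the symmetric $N\times N$ matrix with unit diagonal, with $(M_\Lambda)_E=\Lambda$, and with zeros elsewhere. Put
\[
\Gamma_\Lambda:=\Gamma_0+\frac{\alpha}{\beta^2}\Lambda .
\]
The Lagrange system of the projection problem is
\begin{equation}\label{e:L}
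WM_\Lambda=W_0,\qquad (W^*W)_E=\alpha\Gamma_\Lambda .
\end{equation}
On $\mathcal D:=\{\Lambda\in\RR^E\mid M_\Lambda\succeq0,\ \ker M_\Lambda\subseteq\ker W_0\}$, define
\[
\theta(\Lambda):=\|W_0\|^2-\scal{W_0M_\Lambda^\dagger}{W_0}-2\alpha\scal{\Lambda}{\Gamma_0}-\frac{\alpha^2}{\beta^2}\|\Lambda\|^2 .
\]
Neither $\mathcal D$ nor $\theta$ changes when $\cH$ is replaced by a larger Hilbert space.

\begin{proposition}[the multiplier]\label{p:mult}
The set $\mathcal D$ is convex, and $\theta$ is strongly concave and has a unique maximizer $\Lambda$ on $\mathcal D$. We call $\Lambda$ the \emph{multiplier} of $z_0$. It has the following properties.
\begin{enumerate}
\item\label{m:big} The system \eqref{e:L} has a solution in $(\cH\oplus\RR^N)^N$.
\item\label{m:id} If $M_{\Lambda'}\succeq0$ and \eqref{e:L}, written for $\Lambda'$, is solvable in some Hilbert space containing $\cH$, then $\Lambda'=\Lambda$.
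\item\label{m:cert} Every $(W,\Gamma)\in C$ satisfies $f(W,\Gamma)\geq\theta(\Lambda)$. Equality holds if and only if $\Gamma=\Gamma_\Lambda$ and $W$ solves \eqref{e:L}.
\end{enumerate}
\end{proposition}

\begin{proof}
For any $\Lambda\in\mathcal D$, completing squares gives
\begin{multline}\label{e:square}
f(W,\Gamma)+2\scal{\Lambda}{(W^*W)_E-\alpha\Gamma}\\
=\theta(\Lambda)+\big\|(W-W_0M_\Lambda^\dagger)M_\Lambda^{1/2}\big\|^2+\beta^2\|\Gamma-\Gamma_\Lambda\|^2 .
\end{multline}
The middle term on the right vanishes exactly when $WM_\Lambda=W_0$. For $\Lambda\notin\mathcal D$, the left side is unbounded below in $W$. Hence $\theta+(\alpha^2/\beta^2)\|\cdot\|^2$, extended by $-\infty$, is the infimum over $W$ of the affine functions
\[
\Lambda\mapsto\|W-W_0\|^2+2\scal{\Lambda}{(W^*W)_E-\alpha\Gamma_0}.
\]
So $\mathcal D$ is convex and $\theta$ is strongly concave.

Suppose that $M_{\Lambda'}\succeq0$ and that $W$ solves \eqref{e:L} for $\Lambda'$ in a space containing $\cH$. Then $\Lambda'\in\mathcal D$, and \eqref{e:square} in that space gives $\theta(\Lambda')=f(W,\Gamma_{\Lambda'})\geq\theta(\Lambda'')$ for all $\Lambda''\in\mathcal D$. Thus $\Lambda'$ is the unique maximizer. This proves \ref{m:id}, and \ref{m:cert} is immediate from \eqref{e:square}. It remains to produce such a pair $(\Lambda',W)$ with $W\in(\cH\oplus\RR^N)^N$.

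Take any finite-dimensional subspace $\cH_0$ of $\cH$ containing $\ran W_0$, and consider the convex problem
\begin{equation}\label{e:relax}
\begin{aligned}
\text{minimize}\quad&\varphi(W,\Theta):=\tr\Theta-2\scal{W}{W_0}+\|W_0\|^2+\beta^2\|\alpha^{-1}\Theta_E-\Gamma_0\|^2\\
\text{subject to}\quad& W\in\cH_0^N,\quad \Theta\succeq W^*W .
\end{aligned}
\end{equation}
On the feasible set, $\|W\|^2\leq\tr\Theta$ and hence $\varphi\geq(\sqrt{\tr\Theta}-\|W_0\|)^2$. So there is a minimizer $(W_1,\Theta_1)$. Define $\Lambda$ by $\alpha\Gamma_\Lambda=(\Theta_1)_E$. Since the feasible set is convex, $(W_1,\Theta_1)$ also minimizes over it the linearization of $\varphi$ at $(W_1,\Theta_1)$. With $\Delta:=\Theta-W^*W$, this linearization is a constant plus
\[
\tr(M_\Lambda\Theta)-2\scal{W}{W_0}=\scal{WM_\Lambda}{W}-2\scal{W}{W_0}+\tr(M_\Lambda\Delta).
\]
The variables $W\in\cH_0^N$ and $\Delta\succeq0$ are independent. Therefore $M_\Lambda\succeq0$, $W_1M_\Lambda=W_0$, and $\Delta_1^{1/2}M_\Lambda=0$, where $\Delta_1:=\Theta_1-W_1^*W_1$. Consequently $\widehat W:=(W_1,\Delta_1^{1/2})\in(\cH\oplus\RR^N)^N$ solves \eqref{e:L}.
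\end{proof}

The proof also shows that
\begin{equation}\label{e:value}
\theta(\Lambda)=f(\widehat W,\Gamma_\Lambda)=\text{the optimal value of \eqref{e:relax}.}
\end{equation}

We must now move $\widehat W$ back into $\cH$. The next lemma is a form of the real matrix Fej\'er--Riesz theorem in degree one. Its proof adapts the classical shift argument of Lowdenslager and Rosenblum; see \cite[Section~2]{dr}.

\begin{lemma}\label{l:FR}
Let $\cH_0$ be a closed subspace of a real Hilbert space $\cH_1$ with $\dim\cH_0\geq k$. Let $A\in\cH_0^k$ and $V\in\cH_1^k$. Then some $V'\in\cH_0^k$ satisfies
\[
(A+V')^*(A-V')=(A+V)^*(A-V).
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the right shift on $\ell^2(\mathbb N;\cH_1)$, and define
\[
Tc:=\big((A+V)c,(A-V)c,0,0,\dots\big)\qquad(c\in\RR^k).
\]
Let $\mathcal M$ be the closed span of the spaces $\sigma^j\ran T$ for $j\geq0$, and put $\mathcal W:=\mathcal M\ominus\sigma\mathcal M$. Since $\mathcal M=\ran T+\sigma\mathcal M$, we have $\dim\mathcal W\leq k$. Moreover, $\mathcal M=\mathcal W\oplus\sigma\mathcal W\oplus\sigma^2\mathcal M$ and $\ran T\perp\sigma^2\mathcal M$. Hence $T=T_0+\sigma T_1$ with $T_0,T_1\in\mathcal W^k$. Computing $T^*T$ and $(\sigma T)^*T$ in two ways, we get
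\begin{align*}
T_0^*T_0+T_1^*T_1&=(A+V)^*(A+V)+(A-V)^*(A-V),\\
T_0^*T_1&=(A+V)^*(A-V).
\end{align*}
It follows that $(T_0+T_1)^*(T_0+T_1)=4A^*A$. So $(T_0+T_1)c\mapsto2Ac$ is a well-defined isometry from a subspace of $\mathcal W$ into $\cH_0$. Because $\dim\mathcal W\leq\dim\cH_0$, it extends to a linear isometry $\iota\colon\mathcal W\to\cH_0$. For $V':=\iota(T_0-T_1)/2$, we have $A+V'=\iota T_0$ and $A-V'=\iota T_1$.
\end{proof}

For the rest of this section, let $G$ be bipartite with sides of sizes $m$ and $n$. Write $W=(X,Y)\in\cH^m\times\cH^n$ and $W_0=(X_0,Y_0)$. Regard the multiplier as an $m\times n$ matrix that vanishes off $E$. Then
\[
M_\Lambda=\begin{bmatrix}I&\Lambda\\ \Lambda\tp&I\end{bmatrix},
\]
and $M_\Lambda\succeq0$ means that $\|\Lambda\|_2\leq1$. Let $k\geq0$ be the number of singular values of $\Lambda$ equal to $1$. Choose $P\in\RR^{m\times k}$ and $Q\in\RR^{n\times k}$ with orthonormal columns such that $\Lambda Q=P$ and $\Lambda\tp P=Q$. Then $\ker M_\Lambda=\{(Pc,-Qc)\mid c\in\RR^k\}$. Set
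\begin{equation}\label{e:data}
\begin{gathered}
(\bar X,\bar Y):=W_0M_\Lambda^\dagger,\qquad A:=\bar XP=\bar YQ,\\
\cE:=\ran\bar X(I-PP\tp)+\ran\bar Y(I-QQ\tp).
\end{gathered}
\end{equation}
The two expressions for $A$ agree because $M_\Lambda^\dagger$ vanishes on $\ker M_\Lambda$. In $\cH$, or in any larger space, the solutions of $WM_\Lambda=W_0$ are
\begin{equation}\label{e:param}
X=\bar X+UP\tp,\qquad Y=\bar Y-UQ\tp,
\end{equation}
where $U$ is an arbitrary $k$-tuple. Let $\Pi$ be the orthogonal projector onto $\cE^\perp$. Then $\Pi X=\Pi(A+U)P\tp$ and $\Pi Y=\Pi(A-U)Q\tp$, so
\begin{equation}\label{e:split}
X^*Y=X^*(I-\Pi)Y+P(\Pi A+\Pi U)^*(\Pi A-\Pi U)Q\tp .
\end{equation}
The first term on the right depends on $U$ only through $(I-\Pi)U$.

\begin{proposition}[dimension reduction]\label{p:reduce}
Suppose that $G$ is bipartite, and that $k=0$ or $\dim\cH\geq m+n-k$. Then \eqref{e:L} has a solution in $\cH^N$.
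\end{proposition}

\begin{proof}
Write the solution from Proposition~\ref{p:mult}\ref{m:big} in the form \eqref{e:param}. If $k=0$, it already lies in $\cH^N$. Otherwise, $\dim\cE\leq m+n-2k$ gives $\dim(\cH\ominus\cE)\geq k$. Apply Lemma~\ref{l:FR} to $\Pi A$ and $\Pi U$ with $\cH_0=\cH\ominus\cE$, and let $V'$ be the resulting tuple. Then $(I-\Pi)U+V'\in\cH^k$. By \eqref{e:split}, using this tuple in place of $U$ leaves $X^*Y$ unchanged.
\end{proof}

\section{Projection onto coupled hyperbolic paraboloids}\label{sec:main}

We state the two main formulas first. Their proofs occupy Sections~\ref{s:suff}--\ref{s:unique}.

\begin{theorem}\label{t:main}
For a point $z_0$, let $\Lambda$ denote its multiplier.
\begin{enumerate}
\item\label{t:above} If $\dim\cH\geq\rho(G)$, then every $z_0$ satisfies $\dist_C^2(z_0)=\theta(\Lambda)$ and
\begin{equation}\label{e:formula}
\Proj_C(z_0)=\big\{(W,\Gamma_\Lambda)\ \big|\ W\in\cH^N,\ WM_\Lambda=W_0,\ (W^*W)_E=\alpha\Gamma_\Lambda\big\},
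\end{equation}
and this set is nonempty.
\item\label{t:below} If $\dim\cH<\rho(G)$, then there is a point $z_0$ for which $\dist_C^2(z_0)>\theta(\Lambda)$ and the right side of \eqref{e:formula} is empty.
\end{enumerate}
\end{theorem}

Since $C$ is closed, it follows that nearest points exist in every Hilbert space. For a complete bipartite graph we can make \eqref{e:formula} explicit.

\begin{theorem}\label{t:matrix}
Let $G=K_{m,n}$, so that $C=\{(X,Y,\Gamma)\mid X^*Y=\alpha\Gamma\}$. Let $z_0=(X_0,Y_0,\Gamma_0)$ have multiplier $\Lambda$, let $k,P,Q$ be as above, and recall \eqref{e:data}.
\begin{enumerate}
\item\label{x:reg} When $k=0$, the only nearest point is
\[
\Big((X_0-Y_0\Lambda\tp)(I-\Lambda\Lambda\tp)^{-1},\ (Y_0-X_0\Lambda)(I-\Lambda\tp\Lambda)^{-1},\ \Gamma_0+\frac{\alpha}{\beta^2}\Lambda\Big).
\]
This case occurs if and only if the matrix quintic
\begin{equation}\label{e:quintic}
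(X_0-Y_0\Lambda\tp)^*(Y_0-X_0\Lambda)=(I-\Lambda\Lambda\tp)\Big(\alpha\Gamma_0+\frac{\alpha^2}{\beta^2}\Lambda\Big)(I-\Lambda\tp\Lambda)
\end{equation}
has a root of spectral norm less than $1$. That root is then unique and is the multiplier. A sufficient condition is that $X_0p\neq Y_0q$ for all unit vectors $p\in\RR^m$ and $q\in\RR^n$.
\item\label{x:sing} When $k\geq1$ and $\dim\cH\geq m+n-k$, put
\[
R:=\bar X^*\bar Y-\alpha\Gamma_\Lambda,\qquad S:=\tfrac12(P\tp RQ+Q\tp R\tp P).
\]
The nearest points are exactly the points $(\bar X+UP\tp,\ \bar Y-UQ\tp,\ \Gamma_\Lambda)$, where $U\in\cH^k$ runs through the nonempty solution set of
\begin{equation}\label{e:U}
U^*U=S,\qquad \bar X^*UQ\tp-PU^*\bar Y=R-PSQ\tp .
\end{equation}
\item\label{x:unique} In case \ref{x:sing}, let $U$ be any solution of \eqref{e:U}. Put $\cL:=\ran X_0+\ran Y_0$ and $\cF:=\cL\ominus\cE$. Then $\Proj_C(z_0)$ is a singleton if and only if $\ran U\subseteq\cL$ and
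\[
U^*u\neq sA^*u
\]
for every nonzero $u$ in the complexification of $\cF$ and every $s\in\CC$ with $\re s\neq0$.
\end{enumerate}
If $\dim\cH\geq m+n-1$, then \ref{x:reg} and \ref{x:sing} cover every $z_0$.
\end{theorem}

\subsection{Theorem~\ref{t:main}\ref{t:above}: $\dim\cH\geq\rho(G)$}\label{s:suff}

\begin{proof}
By Proposition~\ref{p:mult}\ref{m:cert}, it suffices to solve \eqref{e:L} in $\cH^N$. For bipartite $G$ this is Proposition~\ref{p:reduce}. Otherwise $\dim\cH\geq N$. Let $\widehat W$ be the solution from Proposition~\ref{p:mult}\ref{m:big}. Its range has dimension at most $N$, and it contains $\ran W_0$ because $W_0=\widehat WM_\Lambda$. So there is a linear isometry $\iota\colon\ran\widehat W\to\cH$ that fixes $\ran W_0$ pointwise. The tuple $\iota\widehat W$ solves \eqref{e:L}.
\end{proof}

\subsection{Theorem~\ref{t:main}\ref{t:below}: $\dim\cH<\rho(G)$}

\begin{proof}
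Let $v_i$ be the square root of the degree of vertex $i$, and put $\Lambda_{ij}:=-1/(v_iv_j)$ for $ij\in E$. Then
\[
c\tp M_\Lambda c=\sum_{ij\in E}(c_i/v_i-c_j/v_j)^2,
\]
so $M_\Lambda\succeq0$ and $\ker M_\Lambda=\RR v$. Consider the subspace
\[
\mathcal N:=\big\{(v_ia_i)_{i=1}^N\ \big|\ a\in\RR^N,\ a_i+a_j\text{ is the same for all }ij\in E\big\}.
\]
If the common value is $t$, then $a_i-t/2$ changes sign along each edge. Thus the condition says that $a$ is constant on each side when $G$ is bipartite, and constant otherwise. In both cases $N-\dim\mathcal N=\rho(G)-1\geq\dim\cH$. Hence there is a surjective $\bar W\colon\RR^N\to\cH$ that vanishes on $\mathcal N$.

Set $W_0:=\bar WM_\Lambda$, and choose $\Gamma_0$ so that $\alpha\Gamma_\Lambda=(\bar W^*\bar W+vv\tp)_E$. Then $(\bar W,v\tp)\in(\cH\oplus\RR)^N$ solves \eqref{e:L}. By Proposition~\ref{p:mult}\ref{m:id}, $\Lambda$ is the multiplier of $z_0=(W_0,\Gamma_0)$.

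A solution of \eqref{e:L} in $\cH^N$ would have the form $\bar W+uv\tp$, where $u\in\cH$ and
\[
\frac{\scal{\bar w_i}{u}}{v_i}+\frac{\scal{\bar w_j}{u}}{v_j}=1-\|u\|^2\qquad(ij\in E).
\]
Then $\bar W^*u\in\mathcal N\subseteq\ker\bar W$, which forces $\bar W^*u=0$. By surjectivity $u=0$, and the last display reads $0=1$. So there is no such solution. The distance is attained because $\cH$ is finite-dimensional, and Proposition~\ref{p:mult}\ref{m:cert} gives $\dist_C^2(z_0)>\theta(\Lambda)$.
\end{proof}

\subsection{Theorem~\ref{t:matrix}\ref{x:reg} and \ref{x:sing}: the nearest points}

\begin{proof}
In both cases \eqref{e:formula} holds and is nonempty, by Propositions~\ref{p:reduce} and~\ref{p:mult}\ref{m:cert}.

\ref{x:reg}: For any $\Lambda$ with $\|\Lambda\|_2<1$, the equations $X+Y\Lambda\tp=X_0$ and $Y+X\Lambda=Y_0$ have the displayed pair as their only solution. For this pair, $X^*Y=\alpha\Gamma_\Lambda$ is equivalent to \eqref{e:quintic}. Proposition~\ref{p:mult}\ref{m:id} identifies any such root with the multiplier. If $k\geq1$, then $\ker M_\Lambda\subseteq\ker W_0$ gives $X_0P=Y_0Q$, so the first columns of $P$ and $Q$ violate the sufficient condition.

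\ref{x:sing}: Under \eqref{e:param}, the equation $X^*Y=\alpha\Gamma_\Lambda$ becomes
\[
R=PU^*UQ\tp+\bar X^*UQ\tp-PU^*\bar Y .
\]
This implies $P\tp RQ=U^*U+A^*U-U^*A$, whose symmetric part is $S=U^*U$. Hence the equation is equivalent to \eqref{e:U}.
\end{proof}

\subsection{Theorem~\ref{t:matrix}\ref{x:unique}: uniqueness}\label{s:unique}

We study the difference of two solutions, as is customary for algebraic Riccati equations \cite{willems}.

\begin{proof}
Put $A_1:=\Pi A$ and $V:=\Pi U$. Since $\cL=\ran\bar X+\ran\bar Y=\cE+\ran A$, we have $\ran A_1=\cF$. In particular, $A_1^*$ is injective on $\cF$. Note also that $U^*=V^*$ and $A^*=A_1^*$ on $\cF$.

Multiply the linear equation in \eqref{e:U} on the left by $I-PP\tp$, and separately on the right by $I-QQ\tp$. This determines $(I-PP\tp)\bar X^*U$ and $U^*\bar Y(I-QQ\tp)$, and hence $(I-\Pi)U$. By \eqref{e:split}, the solutions of \eqref{e:U} are therefore the tuples $U+D$ with $D\in(\cE^\perp)^k$ and
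\begin{equation}\label{e:D}
V^*D+D^*V+D^*D=0,\qquad A_1^*D=D^*A_1 .
\end{equation}
If $\ran U\not\subseteq\cL$, then $-2$ times the component of $U$ in $\cL^\perp$ is a nonzero solution of \eqref{e:D}. So assume that $\ran U\subseteq\cL$, that is, $\ran V\subseteq\cF$.

\smallskip\noindent\textbf{Step 1: a pair $(u,s)$ yields a second nearest point.}
Suppose that $V^*u=sA_1^*u$ with $u\neq0$ and $\re s\neq0$. Let $\cF_1\subseteq\cF$ be spanned by the real and imaginary parts of $u$, and let $\Pi_1$ be the projector onto $\cF_1$. Then $V^*\cF_1\subseteq A_1^*\cF_1$, so there is a unique operator $B$ on $\cF_1$ with $V^*=A_1^*B$ on $\cF_1$. It satisfies $Bu=su$, and its spectrum $\{s,\bar s\}$ lies on one side of the imaginary axis. By Lyapunov's theorem, $KB+B^*K=-I$ has a symmetric definite solution $K$. Its inverse $H$ satisfies $BH+HB^*+H^2=0$. Put $D:=H\Pi_1A_1\neq0$. Then $A_1^*D$ is symmetric, and
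\[
V^*D+D^*V+D^*D=A_1^*(BH+HB^*+H^2)\Pi_1A_1=0 .
\]

\noindent\textbf{Step 2: a second nearest point yields a pair $(u,s)$.}
Let $D\neq0$ solve \eqref{e:D}. Write $D=D_1+D_2$ with $\ran D_1\subseteq\cF$ and $\ran D_2\perp\cF$. From $A_1^*D_1=D_1^*A_1$ we see that $D_1$ vanishes on $\ker A_1$, and then that $D_1=HA_1$ for a symmetric operator $H$ on $\cF$. Thus
\begin{equation}\label{e:ric}
V^*HA_1+A_1^*HV+A_1^*H^2A_1+D_2^*D_2=0 .
\end{equation}
Here $H\neq0$, since otherwise $D_2=0$ as well.

Suppose that $HA_1c=0$. Evaluating the quadratic form \eqref{e:ric} at $c$ gives $D_2c=0$. Applying \eqref{e:ric} to $c$ then gives $A_1^*HVc=0$, so $HVc=0$. Consequently $HV=B'HA_1$ for an operator $B'$ on $\ran H$.

Let $y$ be an eigenvector of $(B')^*$ in the complexification of $\ran H$, with eigenvalue $s$. Then $u:=Hy\neq0$ and $V^*u=A_1^*H(B')^*y=sA_1^*u$. Choose $c\in\CC^k$ with $A_1c=y$. The Hermitian form \eqref{e:ric} at $c$ reads
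\[
2(\re s)\scal{Hy}{y}+\|u\|^2+\|D_2c\|^2=0,
\]
and so $\re s\neq0$.
\end{proof}

\begin{remark}
For $m=n=1$ we recover \cite[Theorem~4.1]{blw}, which is \cite[Theorem~3.1]{blw} in rotated coordinates. The sufficient condition in Theorem~\ref{t:matrix}\ref{x:reg} becomes $x_0\neq\pm y_0$. Equation \eqref{e:quintic} is the quintic found there, and it reduces to a cubic when $x_0=\pm y_0\neq0$. By Proposition~\ref{p:mult}, the multiplier is $\lambda\in\{-1,1\}$ exactly when $y_0=\lambda x_0$ and
\[
S=\frac{\|x_0\|^2}{4}-\lambda\alpha\gamma_0-\frac{\alpha^2}{\beta^2}\geq0 .
\]
The linear equation in \eqref{e:U} is then void, and the nearest points form a sphere.
\end{remark}

The following example shows two effects that a single equation cannot produce.

\begin{example}
Let $\alpha=\beta=1$.
\begin{enumerate}
\item Take $m=2$, $n=1$, $X_0=(e,0)$ with $\|e\|=1$, $Y_0=0$ and $\Gamma_0=(0,2)\tp$. The multiplier is $(0,-1)\tp$, and \eqref{e:L} says that $X=(e,u)$ and $Y=u$ for a unit vector $u\perp e$. If $\dim\cH\geq2$, these give the nearest points, and $\dist_C^2(z_0)=3$. If $\cH=\RR$, there is no such $u$. Minimizing first over $X$, we find instead
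\[
\dist_C^2(z_0)=\min_{y\in\RR}\Big(y^2+\frac{y^2+4}{1+y^2}\Big)=2\sqrt3>3 .
\]
\item Take $m=n=2$, an isometry $A\colon\RR^2\to\cH$, and the rotation $J$ of $\RR^2$ by $\pi/2$. Let $X_0=Y_0=2A$ and $\Gamma_0=-I-2J$. Then $\Lambda=I$, and with $P=Q=I$ the tuple $U=AJ$ solves \eqref{e:U}. The eigenvalues of $J$ are imaginary. So $(A+AJ,A-AJ,-2J)$ is the only nearest point, even though $S=I$ is positive definite.
\end{enumerate}
\end{example}

\section{Complexity of the projection}\label{sec:hard}

Theorem~\ref{t:main}\ref{t:below} leaves open whether some other efficient method works below the threshold. We answer this for $G=K_{m,n}$ and $\cH=\RR^d$. The substitution $W=(|\alpha|/\beta)W'$, $\Gamma=(\alpha/\beta^2)\Gamma'$ allows us to take $\alpha=\beta=1$. Then
\begin{equation}\label{e:quartic}
\dist_C^2(z_0)=\min_{X\in\RR^{d\times m},\,Y\in\RR^{d\times n}}\ \|X-X_0\|^2+\|Y-Y_0\|^2+\|X\tp Y-\Gamma_0\|^2 .
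\end{equation}
The \emph{distance problem} of format $(m,n,d)$ asks for this number up to an additive error $\varepsilon$, given rational $z_0$ and $\varepsilon\in\left]0,1\right[$. In the positive results, polynomial time means polynomial in the bit size of the data and in $\log(1/\varepsilon)$.

\begin{fact}\label{f:alg}
The following tasks can be done in polynomial time.
\begin{enumerate}
\item\label{f:gls} (See \cite[Theorem~4.3.13]{gls}.) Minimize a rational convex quadratic function, up to error $\varepsilon$, over a convex body given by a polynomial-time membership test, an inner ball and an outer radius.
\item\label{f:bien} (See \cite{bienstock}.) Given a feasible rational quadratic minimization problem with a fixed number of quadratic inequality constraints, one of them strictly convex, find a point that violates the constraints by at most $\varepsilon$ and whose value is at most the optimal value plus $\varepsilon$.
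\end{enumerate}
\end{fact}

\begin{theorem}\label{t:complexity}
The distance problem behaves as follows.
\begin{enumerate}
\item\label{c:easy} It is solvable in polynomial time on the formats with $d\geq m+n-1$. For each fixed $b$, the same holds on the formats with $\min\{m,n,d\}\leq b$.
\item\label{c:hard} It is strongly NP-hard on the formats with $m=n$ and $d=m+n-2$. That is, it is NP-hard even when $1/\varepsilon$ and all numerators and denominators in $z_0$ are polynomially bounded.
\item\label{c:all} More generally, it is strongly NP-hard along every sequence of formats $(m_j,n_j,d_j)$ that is polynomially bounded in $j$, is computable in time polynomial in $j$, and satisfies $\min\{m_j,n_j,d_j\}\geq j$ and $d_j\leq m_j+n_j-2$.
\end{enumerate}
\end{theorem}

\subsection{Part \ref{c:easy}: the tractable formats}

\begin{proof}
Let $d\geq m+n-1$. By Theorem~\ref{t:main} and \eqref{e:value}, the required number is the value of \eqref{e:relax} with $\cH_0=\RR^d$. Comparison with $(W,\Theta)=(0,0)$ shows that minimizers satisfy $\tr\Theta\leq4\|z_0\|^2$. Adding the constraint $\tr\Theta\leq4\|z_0\|^2+4N$ produces a convex body that contains the ball of radius $1/2$ about $(0,2I)$. Now Fact~\ref{f:alg}\ref{f:gls} applies.

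If $d\leq b$, introduce variables $B_1=XX\tp$ and $B_2=YY\tp$. Since $\|X\tp Y\|^2=\scal{B_1}{B_2}$, the objective in \eqref{e:quartic} becomes quadratic. If $n\leq b$, minimization over $X$ leaves the objective $\|Y-Y_0\|^2+\scal{B_1}{B_3}$, where
\[
B_1=(X_0\tp Y-\Gamma_0)\tp(X_0\tp Y-\Gamma_0),\qquad B_2=I+Y\tp Y,\qquad B_2B_3=I .
\]
The case $m\leq b$ is symmetric. In each case there are at most $3b^2$ quadratic equations. Add a ball constraint, with radius of polynomial bit size, that a minimizer satisfies. On this ball, a small violation $\varepsilon'$ of the equations changes the objective by at most $\varepsilon'$ times a number of polynomial bit size; for $B_3$, use $I+Y\tp Y\succeq I$. So Fact~\ref{f:alg}\ref{f:bien} applies.
\end{proof}

\subsection{Part \ref{c:hard}: one dimension below the threshold}\label{s:reduction}

In the construction below, two long and nearly equal columns $x,y$ force all other columns close to a hyperplane. The cheapest hyperplanes encode sign vectors.

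\begin{proof}
\textsc{Exact Cover} asks whether $B\xi=\mathbf1$ has a $0/1$ solution, for a given $0/1$ matrix $B$. It is NP-complete \cite{karp}. After appending zero columns, we may assume that $B$ has at least as many columns as rows. Put $L_0:=[B,\ B\mathbf1-2\cdot\mathbf1]$, and let $r$ be its number of columns. Taking $s=\pm(2\xi-\mathbf1,1)$ shows that the question is equivalent to
\begin{equation}\label{e:sign}
\text{is there $s\in\{-1,1\}^r$ with $L_0s=0$?}
\end{equation}

The reduction uses a large integer $T$. We write $O(g)$ for a quantity whose norm is at most $g$ times a fixed polynomial in $r$, whenever $T$ exceeds a fixed polynomial in $r$. At the end, $T$ is taken to be a sufficiently large polynomial in $r$.

\smallskip\noindent\textbf{Step 1: the construction.}
Let $\ell:=2r$, and let $L:=[L_0,\,0]$ have $\ell$ columns. For $1\leq i\leq r$, put $\delta_i:=i+1$ and $\delta_{i+r}:=1/(i+1)$. Define the $\ell\times\ell$ matrices
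\[
F:=I+L\tp L,\qquad D:=\diag(\delta_1,\dots,\delta_\ell),\qquad J:=\begin{bmatrix}0&I_r\\ I_r&0\end{bmatrix}.
\]
Call a position $(i,j)$ \emph{paired} if $|i-j|=r$. We have $\delta_i\delta_j=1$ at paired positions, and $|1-\delta_i\delta_j|\geq1/(r+1)$ at all others. The linear map $\mathcal T(H):=H+H\tp D$ has entries $H_{ij}+\delta_jH_{ji}$. Hence
\begin{equation}\label{e:coker}
\mathcal T(H)_{i+r,i}-\delta_i\,\mathcal T(H)_{i,i+r}=0\qquad(1\leq i\leq r).
\end{equation}
On the other hand, if $K$ vanishes at the paired positions, then $\mathcal T(H)=K$ is solved by
\begin{equation}\label{e:solve}
H_{ij}:=\frac{K_{ij}-\delta_jK_{ji}}{1-\delta_i\delta_j}\ \text{ at unpaired positions},\qquad H_{ij}:=0\ \text{ at paired ones}.
\end{equation}
Set
\[
X_*:=\begin{bmatrix}TI\\F\end{bmatrix},\qquad Y_*:=\begin{bmatrix}TD\\F\end{bmatrix},\qquad Z:=T^2D+F^2-J/\ell .
\]
For $x,y\in\RR^{2\ell}$ and $X,Y\in\RR^{2\ell\times\ell}$, write $\Delta:=X-X_*$ and $\Delta':=Y-Y_*$, and define
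\begin{equation}\label{e:Phi}
\begin{aligned}
\Phi:={}&(\scal{x}{y}-T^2)^2+\|X\tp y\|^2+\|Y\tp x\|^2+\|X\tp Y-Z\|^2\\
&+T^4\|x-y\|^2+\|\Delta\|^2+\|\Delta'\|^2+(T^4-1)\|\Delta-\Delta'\|^2 .
\end{aligned}
\end{equation}

\noindent\textbf{Step 2: minimizing $\Phi$ is a distance problem.}
Let $\mathbf X:=[x,X]$, $\mathbf Y:=[y,Y]$ and $\mathbf Z:=\diag(T^2,Z)$. The first line of \eqref{e:Phi} is $\|\mathbf X\tp\mathbf Y-\mathbf Z\|^2$. The second is a quadratic polynomial with leading part
\[
T^4\|\mathbf X\|^2+T^4\|\mathbf Y\|^2-2\scal{\Omega}{\mathbf X\tp\mathbf Y},\qquad\Omega:=\diag(T^4,T^4-1,\dots,T^4-1).
\]
Completing squares gives rational $\mathbf X_1,\mathbf Y_1$ and $c$ such that
\begin{equation}\label{e:Phi2}
\Phi=T^4\|\mathbf X-\mathbf X_1\|^2+T^4\|\mathbf Y-\mathbf Y_1\|^2+\|\mathbf X\tp\mathbf Y-\mathbf Z-\Omega\|^2+c .
\end{equation}
Rescaling $\mathbf X$ and $\mathbf Y$ by $T^2$, we obtain
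\[
\min\Phi=T^8\dist_C^2(z_0)+c,\qquad z_0:=\big(T^{-2}\mathbf X_1,\ T^{-2}\mathbf Y_1,\ T^{-4}(\mathbf Z+\Omega)\big).
\]
The format is $m=n=\ell+1$ and $d=2\ell=m+n-2$. The numerators and denominators in $z_0$ are bounded by a polynomial in $r$ and $T$.

\smallskip\noindent\textbf{Step 3: if \eqref{e:sign} has a solution, then $\min\Phi\leq2+O(T^{-2})$.}
Put $u:=(s,s)/\sqrt\ell$. Then $\|u\|=1$, $Fu=u$, and $uu\tp-J/\ell$ vanishes at the paired positions. By \eqref{e:solve}, there is $H=O(1)$ with $\mathcal T(H)=uu\tp-J/\ell$. Let
\[
H':=-T^{-2}(TI+H\tp/T)^{-1}H\tp H=O(T^{-3}),
\]
and take
\[
x=y=\begin{bmatrix}0\\Tu\end{bmatrix},\qquad X=\begin{bmatrix}TI+H/T\\F-uu\tp\end{bmatrix},\qquad Y=\begin{bmatrix}TD+H/T+H'\\F-uu\tp\end{bmatrix}.
\]
Then $\scal xy=T^2$, $X\tp y=Y\tp x=0$, and $X\tp Y=T^2D+\mathcal T(H)+F^2-uu\tp=Z$. So the first line of \eqref{e:Phi} vanishes. The second line equals
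\[
2+\|H/T\|^2+\|H/T+H'\|^2+(T^4-1)\|H'\|^2=2+O(T^{-2}).
\]

\noindent\textbf{Step 4: if $\Phi\leq2+1/T$ at some point, then \eqref{e:sign} has a solution.}
Every term of \eqref{e:Phi} is at most $3$. Hence
\[
\Delta,\Delta'=O(1),\quad X,Y=O(T),\quad\Delta-\Delta'=O(T^{-2}),\quad x-y=O(T^{-2}),\quad\|y\|\geq T/2 .
\]
Moreover, $X\tp y=O(1)$ and $Y\tp y=Y\tp x+O(1/T)=O(1)$. So the unit vector $e=(e_1,e_2):=y/\|y\|\in\RR^\ell\times\RR^\ell$ satisfies $X\tp e=O(1/T)$ and $Y\tp e=O(1/T)$. Subtracting these gives $T(I-D)e_1=O(1/T)$, and thus $e_1=O(T^{-2})$. With $u:=e_2/\|e_2\|$, we have $e-(0,u)=O(T^{-2})$.

Let $\Delta_1,\Delta_2$ be the upper and lower halves of $\Delta$. Then
\begin{equation}\label{e:normal}
Fu+\Delta_2\tp u=X\tp(0,u)=O(1/T).
\end{equation}
Since $\|Fu\|^2\geq1+2\|Lu\|^2$, it follows that
\[
\|\Delta\|^2\geq\|\Delta_1\|^2+\|(I-uu\tp)\Delta_2\|^2+1+2\|Lu\|^2-O(1/T).
\]
Also $\|\Delta'\|^2=\|\Delta\|^2+O(T^{-2})$. Put $\eta:=T^{-1/2}$. The bound $\Phi\leq2+1/T$ now shows that
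\[
\Delta_1,\qquad(I-uu\tp)\Delta_2,\qquad Lu,\qquad X\tp Y-Z
\]
are all $O(\eta)$. In particular $Fu=u+O(\eta)$, and \eqref{e:normal} gives $\Delta_2=-uu\tp+O(\eta)$.

Replacing $\Delta'$ by $\Delta$ changes $X\tp Y$ by $O(1/T)$. Therefore
\begin{align*}
X\tp Y-Z&=(TI+\Delta_1)\tp(TD+\Delta_1)+(F+\Delta_2)\tp(F+\Delta_2)-Z+O(1/T)\\
&=T\,\mathcal T(\Delta_1)+J/\ell-uu\tp+O(\eta).
\end{align*}
The left side is $O(\eta)$. By \eqref{e:coker}, we conclude that $(1-\delta_i)(1/\ell-u_iu_{i+r})=O(\eta)$ for $i\leq r$. Hence $u_iu_{i+r}=1/\ell+O(\eta)$, and
\[
\sum_{i=1}^r(u_i-u_{i+r})^2=1-2\sum_{i=1}^ru_iu_{i+r}=O(\eta).
\]
It follows that $u_i^2=1/\ell+O(T^{-1/4})$ for $i\leq r$. So there is $s\in\{-1,1\}^r$ with $\sqrt\ell\,u_i=s_i+O(T^{-1/4})$ for $i\leq r$. Then $L_0s=\sqrt\ell\,Lu+O(T^{-1/4})=O(T^{-1/4})$. For $T$ large, this integer vector is zero.

\smallskip
By Steps~3 and~4, for a suitable polynomial $T$ we have $\min\Phi\leq2+1/(2T)$ if \eqref{e:sign} has a solution, and $\min\Phi>2+1/T$ if it has none. By Step~2, the distance problem with $\varepsilon=T^{-9}/5$ separates these cases.
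\end{proof}

\subsection{Part \ref{c:all}: other formats below the threshold}

\begin{proof}
Let $z_0$ be the instance just constructed, and take $(m,n,d):=(m_j,n_j,d_j)$ with $j=2\ell$. We can write $d=2\ell+a+a'$ with $0\leq a\leq m-\ell-1$ and $0\leq a'\leq n-\ell-1$. Let $g_1,\dots,g_a,h_1,\dots,h_{a'}$ be the additional coordinate vectors, and let $\tau$ be a positive integer. Append the columns $\tau g_i$ to $X_0$ and the columns $\tau h_i$ to $Y_0$. Fill all remaining new entries, including those of $\Gamma_0$, with zeros.

Let $\nu$ and $\nu_+$ be the old and the new distance. Padding an old nearest point in the same way shows that $\nu_+\leq\nu\leq\mu:=1+\|z_0\|$.

Now take a nearest point of the new problem. Each column is within $\mu$ of its datum, each old column has norm at most $2\mu$, and each new inner product has absolute value at most $\mu$. Hence $\tau|\scal{g_i}{y}|\leq3\mu^2$ for every old column $y$ of $Y$, and $\tau|\scal{h_i}{x}|\leq3\mu^2$ for every old column $x$ of $X$. Delete the new columns and the additional coordinates. No old column moves away from its datum, and each old entry of $X\tp Y$ changes by at most $6d\mu^3/\tau$. Thus
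\[
\nu_+\leq\nu\leq\nu_++6(\ell+1)d\mu^3/\tau .
\]
A polynomially large $\tau$ therefore preserves half of the gap obtained in part \ref{c:hard}.
\end{proof}

\section{Further results}\label{sec:further}

The reduction also applies to the real matrix product constraint of \cite[Section~2.3]{elser16}.

\begin{theorem}
It is strongly NP-hard to approximate the squared distance from a given pair to $\{(X,Y)\in\RR^{d\times n}\times\RR^{d\times n}\mid X\tp Y=Z\}$, even when $Z$ is invertible and $d=2n-2$.
\end{theorem}

\begin{proof}
In Section~\ref{s:reduction}, the matrix $\mathbf Z$ is invertible for large $T$. By \eqref{e:Phi2}, on the set $\mathbf X\tp\mathbf Y=\mathbf Z$ the function $\Phi$ is a known constant plus $T^4$ times the squared distance to $(\mathbf X_1,\mathbf Y_1)$. The point found in Step~3 belongs to this set, and Step~4 applies to all points.
\end{proof}

\begin{remark}
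A related nearness problem, the unbalanced Procrustes problem, was recently shown to be NP-hard by Shu \cite{shu}. The reduction above does not use that result.
\end{remark}

The difficult points stay away from $C$. For a single edge, \cite[Proposition~2.1]{blw} shows that the projection is single-valued near $C$. We close with the optimal uniform radius, which does not depend on $m$, $n$ or $\cH$.

\begin{theorem}
Let $G=K_{m,n}$, with no restriction on $\dim\cH$. If $\dist_C(z_0)<|\alpha|/\beta$, then $\Proj_C(z_0)$ is the singleton in Theorem~\ref{t:matrix}\ref{x:reg}. No larger constant guarantees uniqueness.
\end{theorem}

\begin{proof}
By Proposition~\ref{p:mult}\ref{m:cert} and \eqref{e:value},
\[
\dist_C^2(z_0)\geq\theta(\Lambda)\geq\beta^2\|\Gamma_\Lambda-\Gamma_0\|^2=\frac{\alpha^2}{\beta^2}\|\Lambda\|^2 .
\]
Hence $\|\Lambda\|_2<1$ and $k=0$. For sharpness, let $E_{11}$ be the first matrix unit, and take $z_0=(0,0,tE_{11})$ with $\alpha t>\alpha^2/\beta^2$. With $\Lambda=-E_{11}$, the system \eqref{e:L} is solved by $x_1=y_1=\pm u$ and all other columns zero, where $\|u\|^2=\alpha t-\alpha^2/\beta^2$. So $z_0$ has at least two nearest points. Finally, $\dist_C(z_0)\leq\beta|t|$, and $\beta|t|\to|\alpha|/\beta$ as $\alpha t\downarrow\alpha^2/\beta^2$.
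\end{proof}

\end{document}
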